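# Pareto Optimization Attains the Optimal Ratio for Subset Selection with a Linear Cost Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a monotone submodular function under a linear cost constraint is a basic model of selection with limited resources. The best approximation ratio known for an evolutionary algorithm (EA) on this problem is $0.6174$, proved by Liu and Qian for EPOL. We show that EPOL, with no modification, attains the optimal ratio $1-1/e$. We also remove from its running time the ratio of the budget to the smallest item cost, which can be arbitrarily large. We then change the parent selection to obtain an EA with the same ratio whose running time is independent of the population size. At the price of two logarithmic factors, this EA attains $1-1/e$ for all budgets simultaneously.

## 1. Introduction

In subset selection, one is given $n$ items with costs and seeks the most valuable subset that fits a budget $B$. Maximum coverage, influence maximization and sensor placement are standard examples. We consider
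$$\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)=\sum_{v\in X}c(v)\le B, \tag{1}$$
where $f$ is monotone and submodular. Even for unit costs, no constant ratio above $1-1/e$ is possible with polynomially many evaluations of $f$ (Nemhauser & Wolsey, 1978; Vondrák, 2013).

Greedy algorithms reach this limit by enumerating a few items of an optimal solution. Sviridenko (2004) used three items, and Kulik et al. (2021) and Feldman et al. (2023) used two. Feldman et al. also obtained $0.6174$ by combining one item with Greedy$^+$ (Yaroslavtsev et al., 2020). Recently, Jiang et al. (2026) obtained $1-1/e$ with $O(n^2)$ evaluations, using single items and several specially designed greedy rules.

The guarantees of EAs have remained below $1-1/e$. Qian et al. (2017) proved $(1-1/e)/2$ for the Pareto optimization algorithm POMC, and Zhu et al. (2024) proved $1/2$ for EVO-SMC. Liu & Qian (2025) raised the guarantee of POMC to $1/2$. They also introduced EPOL, which runs POMC once for each enumerated item, and proved the ratio $0.6174$ within $en^2BP_{\max}/\delta$ expected iterations. Here $\delta$ is the smallest item cost and $P_{\max}$ bounds the population size. Table 1 lists these results, where $K_B$ is the maximum size of a feasible set.

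*Table 1. Guarantees for Eq. (1). Those of SW-EPOL hold with probability at least $1/2$.*

| | Algorithm | Ratio | Evaluations |
|---|---|---|---|
| Greedy | Feldman et al. (2023) | $0.6174$ | $O(n^2K_B)$ |
| | Jiang et al. (2026) | $1-1/e$ | $O(n^2)$ |
| EAs | EVO-SMC (Zhu et al., 2024) | $1/2$ | $O(n^2K_B)$ |
| | EPOL (Liu & Qian, 2025) | $0.6174$ | $O(n^2P_{\max}B/\delta)$ |
| | **EPOL (Theorem 4.1)** | $1-1/e+\Omega(1/K_B)$ | $O(n^2P_{\max})$ |
| | **SW-EPOL (Theorem 5.1)** | $1-1/e+\Omega(1/K_B)$ | $O(n^2K_B)$ |
| | **SW-EPOL (Theorem 5.1)** | $1-1/e$ for all budgets | $O(n^2K_B\log n\log(2B/\delta))$ |

Is the remaining gap a weakness of Pareto optimization, or of its analysis? We show that it lies in the analysis. Our contributions are as follows.

- If no item of an optimal solution is worth more than a fraction $y$ of the optimum, POMC achieves a ratio above $1-(1+y)/e$ in $O(nP_{\max})$ expected iterations (Theorem 3.1).
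- EPOL achieves $1-1/e+\Omega(1/K_B)$. Its expected number of iterations is at most the bound of Liu & Qian, and is also $O(n^2P_{\max})$ (Theorem 4.1).
- A sliding-window variant, SW-EPOL, removes $P_{\max}$ from the bound and can approximate the entire cost–value front within $1-1/e$ (Theorem 5.1).

For a single budget, our evaluation counts do not improve on the greedy algorithm of Jiang et al. The advance there is the optimal ratio for an existing general-purpose EA. Their algorithm treats one budget at a time, while Vombatkere & Terzi (2026) approximate the front by greedy runs from all seed sets of size at most $\tau$, in $O(n^{\tau+2})$ time. For general costs, we know of no earlier algorithm, evolutionary or not, that achieves the last row of Table 1.

## 2. Preliminaries

We write $v$ for $\{v\}$ and $f(X\mid Y)$ for $f(X\cup Y)-f(Y)$. The function $f$ is monotone if $f(v\mid X)\ge0$ always holds. It is submodular if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. These properties imply
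$$\sum_{o\in O}f(o\mid X)\ge f(O)-f(X)\qquad\text{for all }O,X\subseteq V. \tag{2}$$

**Definition 2.1.** An instance consists of a set $V$ of $n$ items, a monotone submodular $f$ with $f(\emptyset)=0$, positive item costs and a budget $B$. The task is to solve Eq. (1). We denote an optimal solution by $X^*$.

We use the additive drift theorem (He & Yao, 2001). Suppose a process stays in an interval of length $a$, and decreases by at least $\varepsilon$ in conditional expectation at each step before it stops. Then it stops within $a/\varepsilon$ expected steps.

### 2.1. Previous Algorithms

A set $X$ *weakly dominates* $Y$ if $f(X)\ge f(Y)$ and $c(X)\le c(Y)$. It *dominates* $Y$ if, in addition, one inequality is strict.

**POMC** (Qian et al., 2017) starts with the population $P=\{\emptyset\}$. Each iteration uses at most one evaluation and has three steps.

1. Choose a parent uniformly from $P$.
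2. Flip the membership of each item independently with probability $1/n$.
3. If the offspring is feasible and no member of $P$ dominates it, insert it and delete the members that it weakly dominates.

The output is the most valuable member of $P$. We need three elementary facts. The empty set never leaves $P$. Once a feasible set has been generated, $P$ always contains a set weakly dominating it. Finally, all single-item flips have the same probability, which is at least $1/(en)$.

**EPOL** (Liu & Qian, 2025) runs POMC on the residual instance $(V\setminus v,\ f(\cdot\mid v),\ c,\ B-c(v))$ for every $v$ with $c(v)\le B$. Its *candidates* are the sets $X\cup v$ with $X$ in the population of run $v$, and it returns the best one. The runs advance in turn, and we count the iterations of all of them. Throughout, $P_{\max}$ is a deterministic upper bound on their population sizes.

## 3. Improved Approximation of POMC

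For a constant $\gamma>0$ to be fixed below, let
$$\rho(y)=1-\frac{1+(1-\gamma)y}{e}.$$

**Theorem 3.1.** *There are absolute constants $\gamma\in(0,1/4]$ and $\Lambda\ge1$ with the following property. Let $O$ be feasible, with $f(O)>0$ and $f(o)\le yf(O)$ for all $o\in O$. From any population it can reach, POMC needs at most $enP_{\max}\min\{B/\delta,\Lambda\}$ expected iterations to obtain a set $X$ with*
$$c(X)\le c(O)\qquad\text{and}\qquad f(X)\ge\rho(y)f(O).$$

In the worst case for small $y$, the analysis of Liu & Qian falls about $(1-1/e)y$ short of $1-1/e$. Enumerating one item recovers only about $y/e$. Theorem 3.1 brings the loss below this amount.

A population may replace a solution by a dominating one that shares no item with it. Hence we cannot follow a growing chain of sets, as greedy analyses do. We instead let an adversary choose new marginal gains at every step.

**Definition 3.2** (Offer game). Fix $y\in(0,1/2]$ and costs $c_1\ge\dots\ge c_m>0$ with $\sum_ic_i\le1$ and $my\ge1$. The state consists of a remaining budget $R$ and a gap $D$, initially $(R_0,1)$. In each round:

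1. An adaptive adversary chooses gains $g_i\in[0,y]$ with $\sum_i g_i\ge D$.
2. A uniformly random index $i$ is offered.
3. The player either declines, or accepts and moves to $(R-c_i,D-g_i)$.

The game ends when $D\le d$, for a given target $d$. A possibly randomized strategy is *efficient* if, against every adversary:

- $R$ never becomes negative;
- in every round, some index would be accepted with certainty;
- the expected number of rounds is at most $\Lambda m$, for an absolute constant $\Lambda$.

The strategy is only a tool of the analysis, so it may depend on all the parameters.

**Lemma 3.3.** *There is an absolute constant $\gamma\in(0,1/4]$ such that every offer game with $R_0=1-\gamma y$ and $d=1-\rho(y)$ has an efficient strategy.*

This rests on two lemmas, proved in Appendices A and B. The first is an averaging inequality over budgets. It extends the Greedy$^+$ argument, which treats the costliest item separately, to about $\sqrt{2/y}$ items at once.

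**Lemma 3.4.** *For every $y_0\in(0,1/2]$ there is $\zeta\in(0,1/10]$ with the following property. Take the parameters of an offer game with $y\ge y_0$, and let $\sigma\in[0,1/2]$. Suppose that $G:[0,1]\to[0,1]$ is non-increasing and that, for all $b\in[\sigma,1]$,*
$$G(b)\le\sum_{c_i>1-b}y+\sum_{c_i\le1-b}\min\{y,\ G(b)-G(b+c_i)\}. \tag{3}$$
*Then $G(1)\le(1+y)/e-\zeta+10\sigma$.*

**Lemma 3.5.** *There is an absolute constant $y_0\in(0,1/2]$ such that every offer game with $y\le y_0$, $R_0=1-0.03y$ and $d=(1+0.95y)/e$ has an efficient strategy.*

Both ranges of $y$ use the following rule. For a non-decreasing function $H$ of the remaining budget, let
$$\Psi_R(D)=\sum_{c_i>R}y+\sum_{c_i\le R}\min\{y,\ (D-H(R-c_i))^+\}.$$
For $\xi>0$, call $H$ *$\xi$-safe* if $\Psi_R(D)\le D-\xi$ whenever $d<D\le H(R)$. The *$H$-rule* accepts $i$ exactly when $c_i\le R$ and $D-g_i\le H(R-c_i)$.

This rule preserves $R\ge0$ and $D\le H(R)$. The indices it would decline have total gain at most $\Psi_R(D)$. So if $H$ is $\xi$-safe, those it would accept have total gain at least $\xi$. By additive drift, from a state with $d<D\le H(R)$,
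$$\mathbb E[\text{remaining rounds}]\le m(D-d+y)/\xi. \tag{4}$$

**Proof of Lemma 3.3.** Take $y_0$ from Lemma 3.5 and $\zeta$ from Lemma 3.4, and set $\gamma=\zeta/40$. Increasing $R_0$ or $d$ only helps the player, so Lemma 3.5 settles the case $y\le y_0$.

For $y>y_0$, put $\sigma=\zeta/40$ and $\xi=\zeta/4$. It suffices to treat $R_0=1-\sigma$ and $d=(1+y)/e-\zeta/4$. For $R\in[0,1-\sigma]$, define $H(R)$ as the least $D\in[d,1]$ with $\Psi_R(D)\ge D-\xi$. If there is no such $D$, set $H(R)=1$. This is a valid recursion, since $\Psi_R$ is continuous and uses $H$ only at arguments at most $R-c_m$.

We claim that $H(R)\le H(R')$ for $R\le R'$, by induction on $\lfloor R'/c_m\rfloor$. The induction hypothesis gives $\Psi_R\ge\Psi_{R'}$ pointwise, and the claim follows. By minimality and continuity, $H$ is $\xi$-safe. Also $H(0)=d$, because $\Psi_0=my\ge1$.

Suppose that $H(1-\sigma)<1$. Then $H(R)-\xi\le\Psi_R(H(R))$ for every $R$. Hence
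$$G(b)=H(\min\{1-b,\,1-\sigma\})-\xi$$
satisfies Eq. (3). Lemma 3.4 gives $G(1)\le(1+y)/e-3\zeta/4$. But $G(1)=d-\xi=(1+y)/e-\zeta/2$, a contradiction.

Thus $H(R_0)=1$, and the $H$-rule is efficient by Eq. (4). $\square$

**Proof of Theorem 3.1.** Scale so that $f(O)=c(O)=1$. Write $O=\{o_1,\dots,o_m\}$ in non-increasing order of the costs $c_i=c(o_i)$. Since $\rho$ is decreasing, we may take $y=\max_if(o_i)$. Then $my\ge1$ by Eq. (2).

**Case 1: $y>1/2$.** Here $\rho(y)<1/2$, so the best singleton in $O$ suffices. It is generated from $\emptyset$ within $enP_{\max}$ expected iterations.

**Case 2: $y\le1/2$.** We play the game of Lemma 3.3 alongside POMC. We maintain the invariant that $P$ contains a *witness* $X$ with
$$c(X)\le R_0-R\qquad\text{and}\qquad f(X)\ge1-D.$$
Initially $\emptyset$ is a witness. Before each iteration, fix a witness $X$ and set
$$g_i=\min\{y,\ D-1+f(X\cup o_i)\}. \tag{5}$$
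Then $g_i\ge f(o_i\mid X)\ge0$. If all $g_i$ equal $y$, their sum is $my\ge D$. Otherwise, one of them exceeds $f(o_i\mid X)$ by exactly $D-1+f(X)$, and Eq. (2) gives $\sum_ig_i\ge D$. So these gains are legal.

An iteration counts as a round if it selects $X$ and flips exactly one item, which belongs to $O$. That item is the offer. Given the past, a round occurs with probability at least $m/(enP_{\max})$, and its offer is uniform.

Suppose the player accepts $i$. The set $X\cup o_i$ satisfies both witness inequalities for the new state, and in particular is feasible. It is either the offspring or $X$ itself, so $P$ afterwards contains a set weakly dominating it. In every other iteration the state is unchanged, and $P$ retains a set weakly dominating $X$. This proves the invariant. When the game ends, the witness has value at least $\rho(y)$.

There are at most $\Lambda m$ rounds in expectation, and hence at most $e\Lambda nP_{\max}$ iterations in expectation. Moreover, each iteration yields an acceptance with probability at least $1/(enP_{\max})$, and there are at most $B/\delta$ acceptances. This gives the other bound. $\square$

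## 4. EPOL with $(1-1/e)$-Approximation

We now apply Theorem 3.1 to the run whose enumerated item is the most valuable item of an optimal solution, as in Feldman et al. (2023) and Liu & Qian (2025).

**Theorem 4.1.** *On every instance of Definition 2.1, EPOL needs at most $en^2P_{\max}\min\{B/\delta,\Lambda\}$ expected iterations to obtain a feasible set $X$ with*
$$f(X)\ge\Big(1-\frac1e+\frac{\gamma}{eK_B}\Big)f(X^*).$$
*More generally, $X^*$ may be replaced by any feasible $S$ with $f(S)>0$, and the candidate $X$ then satisfies $c(X)\le c(S)$.*

*Proof.* Let $v$ maximize $f(v)$ over $S$, and put $t=f(v)/f(S)$. By Eq. (2), $t\ge1/K_B$. If $t=1$, the initial candidate $v$ suffices.

Otherwise, $O=S\setminus v$ is feasible in run $v$, and $f(O\mid v)=(1-t)f(S)$. Every $o\in O$ satisfies $f(o\mid v)\le f(o)\le tf(S)$. Thus Theorem 3.1 applies with $y=t/(1-t)$. It gives a set $Y$ with $c(Y\cup v)\le c(S)$ and
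$$\frac{f(Y\cup v)}{f(S)}\ge t+(1-t)\,\rho\Big(\frac t{1-t}\Big)=1-\frac{1-\gamma t}{e}. \tag{6}$$
There are at most $n$ runs, which multiplies the time bound by at most $n$. $\square$

For unit costs $P_{\max}\le n+1$, so the running time is polynomial. The lower bound cited in Section 1 therefore shows that the constant $1-1/e$ cannot be increased. The small surplus over $1-1/e$ lets us treat all budgets together.

**Corollary 4.2.** *After $O(n^2P_{\max}\log n)$ expected iterations, the candidates of EPOL, together with $\emptyset$, contain a $(1-1/e)$-approximate solution for every budget $B'\le B$.*

*Proof.* Put $\varepsilon=\gamma/((e-1)K_B)$, so that the ratio in Theorem 4.1 equals $(1-1/e)(1+\varepsilon)$. Consider all positive levels $F=f(u)(1+\varepsilon)^h$, where $u\in V$, $h\ge0$ is an integer and $(1+\varepsilon)^h\le K_B$. There are $O(n^3)$ of them. For each level that some feasible set reaches, let $S_F$ be a cheapest set of value at least $F$.

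Suppose the optimum $F'$ for budget $B'$ is positive. It lies in $[f(u),K_Bf(u)]$ for some $u$, so some level satisfies $F\le F'<(1+\varepsilon)F$. Then $c(S_F)\le B'$. It is therefore enough to meet the guarantee of Theorem 4.1 for every $S_F$.

Divide each run into blocks of $\lceil2e\Lambda nP_{\max}\rceil$ iterations. By Theorem 3.1 and Markov's inequality, each block succeeds for a given $S_F$ with probability at least $1/2$, whatever happened earlier. By a union bound, $O(\log n)$ blocks suffice in expectation. $\square$

## 5. Proposed SW-EPOL with Polynomial Running Time

For general costs, $P_{\max}$ need not be polynomial in $n$. We avoid it by adapting the sliding-window selection of Neumann & Witt (2023).

**SW-EPOL** differs from EPOL only in its choice of parents. Run $v$ follows a schedule $b_1\le b_2\le\cdots$. In iteration $\tau$, the parent is the most valuable member of the population with cost at most $b_\tau$.

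Let $N=\lceil3e\Lambda nK_B/\gamma\rceil$ and $B_v=B-c(v)$. The schedule begins with $N$ zeros and ends with its first term that is at least $B_v$. After the zeros, it follows one of two rules:

- *Linear:* $b_{\tau+1}=b_\tau+B_v/N$.
- *Geometric:* $b_{\tau+1}=b_\tau+\max\{b_\tau,\delta\}/N$.

**Theorem 5.1.** *(a) With the linear schedule, SW-EPOL uses $O(n^2K_B)$ evaluations. With probability at least $1/2$, it achieves the ratio $1-1/e+\gamma/(eK_B)$.*

*(b) With the geometric schedule, $O(\log n)$ independent repetitions use $O(n^2K_B\log n\log(2B/\delta))$ evaluations. With probability at least $1-1/n$, their candidates and $\emptyset$ contain a $(1-1/e)$-approximate solution for every budget at most $B$.*

*Proof.* Consider run $v$, and write $f$ for its residual objective. Let $O$ satisfy $f(O)>0$ and $c(O)\le\beta\le B_v$. Assume that $b_{\tau+1}-b_\tau\le\beta/N$ whenever $b_\tau<\beta$. Scale so that $f(O)=\beta=1$. Put $m=|O|$ and $y=\max_{o\in O}f(o)\ge1/K_B$. We claim that, with probability at least $1/2$, the run obtains a set of cost at most $1$ and value at least $\rho(y)$.

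If $y>1/2$, the first $N\ge en$ iterations produce the required singleton with probability at least $1-1/e$.

Otherwise, play the game of Lemma 3.3. We maintain a number $h$, initially $0$, such that $P$ contains a set of cost at most $h$ and value at least $1-D$. Call iteration $\tau$ *live* if $b_\tau\ge h$. Its parent has value at least $1-D$, so it defines legal gains by Eq. (5). A flip of exactly one item, belonging to $O$, is a round. This has probability at least $m/(en)$. If $i$ is accepted, set $h=b_\tau+c_i$. We follow this process until the game ends or $w_0=\lfloor\gamma yN\rfloor$ live iterations have occurred.

Let $s=R_0-R$ be the player's spending. We show by induction that the $w$-th live iteration begins with $b_\tau\le s+(w-1)/N$. This holds for $w=1$. After the $w$-th live iteration, the updated values satisfy
$$\max\{b_\tau,h\}\le s+(w-1)/N<1,$$
because $s\le1-\gamma y$ and $w\le w_0$. So any accepted set is feasible, and the invariant on $h$ is preserved. The schedule eventually reaches $1$, so another live iteration exists. Its schedule value is at most $\max\{b_\tau,h\}+1/N$, which completes the induction.

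The expected number of rounds is at most $\Lambda m$. Hence the expected number of live iterations that we follow is at most $e\Lambda n\le w_0/2$. Markov's inequality proves the claim.

For (a), take $v$ and $O$ as in the proof of Theorem 4.1 with $S=X^*$, set $\beta=B_v$, and use Eq. (6). For (b), do the same for each $S_F$ in Corollary 4.2, with $\beta=c(O)\ge\delta$, and take a union bound. The two schedules have lengths $O(N)$ and $O(N\log(2B/\delta))$, which gives the evaluation counts. $\square$

## 6. Conclusion

Pareto optimization with one enumerated item attains the optimal approximation ratio. The guarantee $1-1/e$ within $en^2BP_{\max}/\delta$ expected iterations involves no hidden constant. In contrast, our values of $\Lambda$ and $1/\gamma$ are large, so the faster bounds are asymptotic, and we have not tested SW-EPOL empirically. The exact worst-case ratio of POMC without enumeration remains open.

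## A. Proof of Lemma 3.4

We first derive an inequality for an arbitrary $k\in\{1,\dots,m\}$, and then choose $k$.

### A.1. Averaging over Budgets

Define
$$\theta=c_k,\qquad C=\sum_{i\le k}c_i,\qquad \Delta=C-k\theta,\qquad T=1-\theta,\qquad W(b)=\max\{1,e^{b-C}\}.$$
Set $s_i=c_{i+1}+\dots+c_k$ for $i<k$, and $s_i=0$ for $i\ge k$. The intervals $[s_i,s_i+c_i]$ with $i\le k$ tile $[0,C]$. Let $S=\sum_is_i$. By Chebyshev's sum inequality,
$$S=\frac{k(k-1)}2\theta+\sum_{j<k}(j-1)(c_j-\theta)\le\frac{k(k-1)}2\theta+\frac{k-2}2\Delta=\frac{(k-1)C-\Delta}2. \tag{7}$$

In this appendix, write $d=G(1)$. Let $E(b)=G(b)-d$, extended by $0$ for $b>1$. In Eq. (3), bound the $i$-th term by $y$ if $b<s_i$ or $b>1-c_i$, and by $E(b)-E(b+c_i)$ otherwise. For every $b\in[0,T]$, this gives
$$d+E(b)\le\sum_i\mathbf 1_{b\ge s_i}\big(E(b)-E(b+c_i)\big)+y\sum_{i<k}\big(\mathbf 1_{b<s_i}+\mathbf 1_{b>1-c_i}\big)+\mathbf 1_{b<\sigma}. \tag{8}$$

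We claim that, for every $u\ge0$,
$$\sum_i\int_{[u-c_i,u]\cap[s_i,T]}W\ \le\ 1-C+\int_0^{\min\{u,T\}}W. \tag{9}$$
Increasing $u$ beyond $T$ only shrinks the domains on the left, so assume $u\le T$.

- If $u\le C$, then $W=1$ on all the domains. The indices $i>k$ contribute at most $1-C$ in total. Each $i\le k$ contributes at most $\min\{c_i,(u-s_i)^+\}$, and these quantities sum to $u$ by the tiling.
- If $u>C$, the left side is at most $W(u)\sum_ic_i\le e^{u-C}$, which equals the right side.

The function $E$ is the integral, over $h\in[0,E(0))$, of the indicators of the sets $\{b:E(b)>h\}$. Each such set is an interval from $0$ to some $u$. Applying Eq. (9) to each of them gives
$$\int_0^TW(b)\sum_i\mathbf 1_{b\ge s_i}\big(E(b)-E(b+c_i)\big)\,db\le(1-C)(1-d)+\int_0^TWE.$$
Now multiply Eq. (8) by $W$ and integrate over $[0,T]$. The terms $\int WE$ cancel, and $\int_0^\sigma W\le2\sigma$. We obtain
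$$dZ\le1-C+yS+y\Delta W(T)+2\sigma,\qquad\text{where } Z=1-C+\int_0^TW. \tag{10}$$

### A.2. Choice of $k$

Choose $k$ according to the following table.

| Range | $k$ |
|---|---|
| $1/e\le y\le1/2$ and $c_1\le0.9$ | $1$ |
| $1/e\le y\le1/2$ and $c_1>0.9$ | $2$ |
| $0.16\le y\le1/e$ | $2$ |
| $0.1\le y\le0.16$ | $3$ |
| $\frac2{(k+1)(k+2)}\le y\le\frac2{k(k+1)}$ | $k\ge4$ |

In every row $ky\le1$, so $k\le m$. If $k\ge2$, then $Z\ge T\ge1/2$. If $k=1$, then $Z\ge2(1-c_1)\ge0.2$. Hence Eq. (10) gives $d\le U+10\sigma$, where
$$U=\big(1-C+yS+y\Delta W(T)\big)/Z.$$

In each row, we bound $U$ by a continuous function of $y$ alone that is strictly less than $(1+y)/e$. Only finitely many rows meet $[y_0,1/2]$, and their ranges of $y$ are closed. The existence of $\zeta$ then follows by compactness.

**Case 1: $k=1$.** Here $S=\Delta=0$. If $C\le1/2$, then $U=(1-C)e^{2C-1}\le1/2$. Otherwise $Z=2(1-C)$ and $U=1/2$. Since $y\ge1/e$, we have $1/2<(1+y)/e$.

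**Case 2: $k\ge2$ and $T<C$.** Put $u=1-C$ and $w=C-\theta$. Then $W(T)=1$, $Z=2u+w$ and $u<\theta\le w/(k-1)$. By Eq. (7), $S+\Delta\le kw/2$. Therefore
$$U\le\frac{u+kyw/2}{2u+w}\le\frac{1+yk(k-1)/2}{k+1}\le\frac{1+y}3.$$
The second inequality holds because $ky\le1$ makes the fraction non-decreasing in $u$. The third is an equality for $k=2$, and follows from $y\le0.2$ for $k=3$. For $k\ge4$, its left side is at most $2k/(k+1)^2<1/3$.

**Case 3: $k\ge2$ and $T\ge C$.** Put $x=C+\theta\in[0,1]$. Then $Z=W(T)=e^{1-x}$, $C=(kx+\Delta)/(k+1)$ and $0\le\Delta\le x$. By Eq. (7),
$$eU\le e^x\Big(1-\big(1-\tfrac{(k-1)y}2\big)C-\tfrac{y\Delta}2\Big)+ey\Delta.$$
For fixed $x$, the right side is affine in $\Delta$. Its values at $\Delta=0$ and $\Delta=x$ are
$$F_0=e^x(1-rx)\qquad\text{and}\qquad F_1=e^x\big(1-(1-a)x\big)+eyx,$$
where $r=\frac k{k+1}\big(1-\frac{(k-1)y}2\big)$ and $a=(k-2)y/2$. It remains to show that their maxima over $x$ are less than $1+y$.

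*Bounding $F_0$.* Maximizing over $x$ gives $F_0\le re^{1/r-1}$. This bound is convex in $r$, hence in $y$, so it suffices to check the endpoints of an interval. Put $p=2r/(1-r)$. Using $e^v\le1+v+\frac{v^2}{2(1-v/3)}$ with $v=2/p\in(0,3)$, we get
$$re^{1/r-1}=\frac{e^v}{1+v}\le1+\frac2{(p+2)(p-2/3)}.$$
So we need $(p+2)(p-2/3)>2/y$ at the endpoints.

- For $k\ge3$ and $2/y=k(k+1)$, we have $p=k+1/k$. The product exceeds $k^2+4k/3$.
- For $k\ge3$ and $2/y=(k+1)(k+2)$, we have $p=k+1+\frac{k-1}{k^2+k+1}$. The product exceeds $(k+3)(k+1/3)\ge(k+1)(k+2)$.
- For $k=2$ and $y=0.16$, we have $p=92/29$. The product exceeds $12.9>12.5$.
- For $k=2$ and $y=1/2$, we have $p=2$. The product is $16/3>4$.

*Bounding $F_1$ for $k\ge3$.* As a function of $x$, it satisfies $F_1(0)=1$, $F_1'(0)=a+ey$ and $F_1''\le-(1-2a)<0$. Thus
$$F_1\le1+\frac{(a+ey)^2}{2(1-2a)}.$$
This is less than $1+y$ exactly when $\frac12(k/2+e-1)^2+k-2<1/y$. For $k=3$, the left side is less than $6.18<1/0.16$. For $k\ge4$, it is less than $k^2/8+1.86k<k(k+1)/2\le1/y$.

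*Bounding $F_1$ for $k=2$.* Here $a=0$. If $y\le1/e$, the inequality $e^x(1-x)\le1-x^2/2-x^3/3$ gives
$$F_1\le1+ey\,(x-x^2/2-x^3/3)\le1+0.35ey<1+y.$$
In the remaining row, $x\ge c_1>0.9$ and $F_1'=ey-xe^x<0$. Hence $F_1\le0.246+0.9ey$, which is less than $1+y$ for $y\le1/2$. $\square$

## B. Proof of Lemma 3.5

Expensive items cause a loss at the end of the game, when they no longer fit. We pay for this loss with two earlier savings. First, while $D$ is close to $1$, the cap $y$ prevents these items from carrying a share of the gap proportional to their cost. Second, a relative gain of $1-e^{-c_i}<c_i$ already lowers $\ln D$ by $c_i$. The latter observation also underlies the modified density of Jiang et al. (2026). To finish in $O(m)$ rounds, we draw progress from many items at once, in the spirit of stochastic greedy (Mirzasoleiman et al., 2015).

Throughout, $y$ is below a sufficiently small absolute constant, and all implied constants are absolute. Recall that $d=(1+0.95y)/e$.

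### B.1. The Final Phase

Let $j(s)=|\{i:c_i>s\}|$, and define
$$p(s)=(1/e-yj(s))^+,\qquad H(R)=d+\int_0^Rp(s)\,ds,\qquad L=\int_0^\infty\min\{1,eyj(s)\}\,ds.$$
The function $p$ is non-decreasing. If $d<D\le H(R)$, then $p(R)>0$, and
$$\Psi_R(D)\le yj(R)+p(R)\sum_ic_i\le1/e.$$
So $H$ is $\xi$-safe with $\xi=0.95y/e$. Also $H(R)\ge d+(R-L)/e$. By Eq. (4), the $H$-rule finishes in $O(m)$ expected rounds from any state with
$$d<D\le d+y\qquad\text{and}\qquad R\ge L+e(D-d). \tag{11}$$

### B.2. The Budget Needed for Each Gap

Let $J$ consist of the $\lceil1/(ey)\rceil$ costliest indices with $c_i>1.03y$, or of all such indices if there are fewer. At most $1/(6y)$ indices have $c_i>6y$, so all of those belong to $J$. Put
$$M=\sum_{i\in J}(c_i-1.03y)\le1,\qquad Q=\sum_{c_i\le6y}c_i^2\le6y.$$

Split the integral defining $L$ at $0.9y$ and $1.03y$. The first part is at most $0.9y$, and the last is at most $eyM$. The middle part is at most $0.13ey^2j(0.9y)$. Now $0.13ey^2$ is at most $0.49c_i^2$ if $0.9y<c_i\le6y$, and at most $ey(c_i-1.03y)$ if $c_i>6y$. Hence
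$$L\le0.9y+0.49Q+2eyM. \tag{12}$$

Define the non-decreasing rate
$$\lambda(D)=1-0.01y+0.49Q+\tfrac M2\mathbf 1_{D\ge0.99}\ \in[1-0.01y,\,2].$$
Define $\varphi(D)=L+e(D-d)$ for $d\le D\le d+y$, and
$$\varphi(D)=L+ey+\int_{d+y}^D\frac{ds}{\lambda(s)s}\qquad\text{for }d+y<D\le1.$$

The term $M/2$ lowers $1/\lambda$ by at least $M/8$ on $[0.99,1]$, so it lowers $\varphi(1)$ by at least $M/800$. Also $\ln\frac1{d+y}=1-(0.95+e)y+O(y^2)$. Together with Eq. (12), this gives
$$\begin{aligned}\varphi(1)&\le1+L-0.94y-0.49Q-M/800+O(y^2)\\&\le1-0.04y+(2ey-1/800)M+O(y^2)\le1-0.03y.\end{aligned}$$
Thus $R\ge\varphi(D)$ initially. If we preserve this inequality until the first time that $D\le d+y$, we arrive at a state satisfying Eq. (11).

### B.3. The Main Phase

Fix a state with $D>d+y$, and write $\lambda=\lambda(D)$. If $D\ge0.99$, call the indices in $J$ *inactive*. Otherwise, call those with $c_i>6y$ inactive. Let $A$ be the set of the other, *active*, indices. All of them have $c_i\le6y$.

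The quantity $(m-|A|)y/D$ is at most $(1/e+y)/0.99$ in the first situation, and at most $e/6$ in the second. Both are below $1/2$, so
$$\sum_{i\in A}g_i\ge D/2>1/6. \tag{13}$$

For small $y$, we have the following estimates.

- An active index satisfies $1-e^{-\lambda c_i}\le\lambda c_i-0.49c_i^2$.
- If $D<0.99$, an inactive index satisfies $y/D\le ey\le\lambda c_i$.
- If $D\ge0.99$, an inactive index satisfies
$$y/D\le1.03\lambda y-18y^2\le\lambda c_i-\tfrac12(c_i-1.03y)-0.49c_i^2\mathbf 1_{c_i\le6y}.$$

Summing over all indices and using the definition of $\lambda$, we get
$$\sum_{i\in A}(1-e^{-\lambda c_i})+(m-|A|)y/D\le1-0.01y. \tag{14}$$

For $i\in A$, let $\ell_i=-\ln(1-g_i/D)\le3y$ and $x_i=(\ell_i/\lambda-c_i)/y\in[-6,6]$. Since $\sum_ig_i\ge D$, Eq. (14) implies
$$\sum_{i\in A}\big(e^{-\lambda c_i}-e^{-\ell_i}\big)\ge0.01y.$$
By the mean value theorem, the $i$-th term equals $\omega_i\lambda yx_i$ for some $\omega_i\in[1/2,1]$. Let $X^+$ and $X^-$ be the sums of the positive and negative parts of the $x_i$. Then
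$$X^+\ge0.005+X^-/2. \tag{15}$$

Call $z=(R-\varphi(D))/y\ge0$ the player's *credit*. We have $\varphi'(s)\ge1/(\lambda s)$ for almost all $s\in[d,D]$, since $\lambda(\cdot)$ is non-decreasing and $e\lambda d\ge1$. Hence, after accepting an active index $i$, the credit is at least $z+x_i$.

The strategy is as follows. Accept an active index with $x_i\ge0$. Accept an active index with $-z\le x_i<0$ with probability $\eta=e^{-6}/28$. Decline all other offers. This preserves $R\ge\varphi(D)\ge0$, and by Eq. (15) some index is always accepted with certainty.

To count rounds, use the potential $\Phi=D+e^{-z}\in[0,2]$. For $x\in[0,6]$, we have $1-e^{-x}\ge x/7$ and $e^x-1\le e^6x$. Therefore $m$ times the expected decrease of $\Phi$ in one round is at least
$$\eta\sum_{i\in A:\,x_i\ge-z}g_i+e^{-z}\Big(\frac{X^+}7-\eta e^6X^-\Big)\ \ge\ \eta\sum_{i\in A:\,x_i\ge-z}g_i+\frac{e^{-z}X^+}{14},$$
where we used $X^-\le2X^+$. If $z\le6$, the last term is at least $0.005e^{-6}/14$ by Eq. (15). If $z>6$, the sum runs over all of $A$, and the first term is at least $\eta/6$ by Eq. (13).

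By additive drift, the main phase lasts $O(m)$ expected rounds. Followed by the $H$-rule of Appendix B.1, it gives an efficient strategy. $\square$
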